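# The robust constant and the sharp cost of random search between two convex wells

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust constant of Peng, Wu and Zhu is the fraction of its convex hull that a level set fills. We determine how a global robust constant $r$ governs the cost of random search for functions on $\mathbb R^n$ with two separate wells. We assume that the function has no plateau, that each well has convex level sets, and that the function is known on the larger well while the global minimizer lies in the other. For fixed $r\le 1/300$ and large $n$, the number of evaluations necessary and sufficient to find the second well is
$$n^{\Theta(r^{-2}\ln^2(1/r))}\,\ln(1/\varepsilon),$$
where $\varepsilon\le1/4$ is a lower bound for the relative volume of the points that improve on the known local minimum. For fixed $\varepsilon$, the bounds extend to all $n\ge2$ and $r\le1/300$, and match up to absolute constants in the exponent or the base. The lower bound holds already for minima of two convex functions. The upper bound is attained by Gaussian sampling with a rescaled covariance.

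**Keywords** Unconstrained global optimization · Robust constant · Random global search · Oracle complexity · Convex bodies

## 1 Introduction

This paper concerns the number of function evaluations that random search needs for the problem
$$c^*=\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is continuous and its level sets $H_c=\{x:f(x)<c\}$ are bounded.

The ideal method of this kind is pure adaptive search [21], which draws each iterate uniformly from the current level set. For convex level sets, random walks provide such samples in polynomial time [3]. Polynomial bounds are also known for minimizing approximately convex functions [2], and for sampling certain nonconvex sets with good isoperimetry [8, 20]. These results do not cover a level set whose components are far apart. Without further assumptions, finding a second component takes exponentially many evaluations, since a small well can be hidden in any one of many disjoint balls [17].

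Building on the robust analysis of Zheng [22], Peng, Wu and Zhu [19] proposed to measure the difficulty of (1.1) by the ratios
$$R(f,c)=\frac{\mu(H_c)}{\mu(\operatorname{clco}H_c)},\tag{1.2}$$
where $\mu$ is Lebesgue measure and $\operatorname{clco}$ is the closed convex hull. The function has *global robust constant* $r$ if $R(f,c)\ge r$ whenever $H_c\ne\emptyset$. They studied a modified pure adaptive search (MPAS), which fits a sampling density to the current level set. Their convergence analysis assumes that these densities are "good" and gives no bound on the cost. In experiments on minima of convex functions of one variable, they observed a cost of about $r^{-0.45}$.

We ask how strong a guarantee the robust constant can give, and answer this for functions with two separate convex wells and no plateau. Suppose that the larger well has been explored and that the global minimizer lies in the other. For fixed $r\le1/300$, the cost of finding the second well is polynomial in $n$, and the optimal degree of the polynomial is of order $r^{-2}\ln^2(1/r)$. Hence no method has a cost of the form $g(r)\,n^{O(1)}$, and the cost is superpolynomial as soon as $r\to0$, however slowly. In fixed dimension $n\ge2$ the cost is of order $r^{-n}$. The optimal method resembles MPAS, but for fixed $r$ it shrinks the fitted covariance by a factor of order $\ln n$. We know of no published bounds for this problem in terms of $r$ and $n$.

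The proofs draw on two lines of earlier work. The upper bound uses Eldan's stochastic localization [9] and Letwin's variance inequality [14]. The comparison of log-concave and Gaussian vectors through localization is due to Eldan and Lehec [10] and to Bizeul and Klartag [5]. Sharp comparisons and related entropy estimates appear in [4, 18, 23]. Our Lemma 3.1 is a variant of these results, closest to [23], and we prove it in the form that we need. The lower bound uses the classical hidden-well argument [17] and a convex body obtained from the product of squared cosines. That device comes from the work on foams in [1, 12]; see also Naor [16]. What is new here is the sharp dependence of the search cost on $r$ and $n$.

Section 2 defines the problem and states the main theorem. Section 3 presents the method and proves the upper bounds. Section 4 constructs the test functions that give the lower bounds, and Sect. 5 concludes.

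## 2 The cost of escape

Throughout, $n\ge2$, $0<r\le1$ and $0<\varepsilon\le1/4$. The letters $\kappa$ and $C$ denote positive absolute constants, which may change from line to line.

**Definition 2.1** An *instance with $m$ hidden wells* consists of a function $f$ as in (1.1), a level $c_0$ and a nonempty open set $E\subset H_{c_0}$, called the *explored region*, such that:

- A1. $f$ has global robust constant $r$, and $\mu(\{f=c\})=0$ for every $c$;
- A2. $\mu(E)\ge\frac12\mu(H_{c_0})$, and for every $c\le c_0$ the set $H_c\setminus E$ is a union of at most $m$ convex sets;
- A3. the value $c_E=\inf_Ef$ satisfies $\mu(H_{c_E})\ge\varepsilon\mu(E)$.

It is a *two-well instance* if, moreover, $H_{c_0}$ has exactly two components $E$ and $W$, and the sets $E\cap H_c$ and $W\cap H_c$ are convex for every $c$.

**Definition 2.2** A search method is given the parameters, the level $c_0$, the set $E$ and the restriction $f|_E$. It evaluates $f$ at points chosen adaptively and at random, and it *escapes* when it evaluates a point of $H_{c_0}\setminus E$. Let $Q(n,r,\varepsilon)$ be the least $N$ such that some method escapes within $N$ evaluations, with probability at least $1/2$, on every two-well instance.

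Thus work inside the explored region is free, and we count only the global phase of the search. In a two-well instance all global minimizers lie in $W$, by A3. What remains after the escape is a quasiconvex problem on $W$.

*Example 2.1* The union of two disjoint congruent balls fills a fraction $O(n^{-1/2})$ of its convex hull. So hiding a second ball gives no information when $r$ is fixed and $n$ is large.

*Example 2.2* A unit cube and a disjoint translate of it by $v$ fill a fraction $2/(1+\|v\|_1)$ of their convex hull. One can therefore shift about $1/r$ unknown coordinates, which suggests a cost $n^{\Theta(1/r)}$.

The true degree is larger. Put
$$T=\frac{\min\{\ln(3/r),\,n\}}{r}\ \ge 1.\tag{2.1}$$

**Theorem 2.1** *Let $r\le1/300$.*

*(a) If $T\le\sqrt n$, then*
$$\Big(\frac{2n}{T^2}\Big)^{\kappa T^2}\ln\frac1\varepsilon\ \le\ Q(n,r,\varepsilon)\ \le\ \Big(\frac{2n}{T^2}\Big)^{CT^2}\ln\frac1\varepsilon.\tag{2.2}$$

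*(b) If $T\ge\sqrt n$, then*
$$\Big(\frac{\kappa T}{\sqrt n}\Big)^{n}\ \le\ Q(n,r,\varepsilon)\ \le\ \Big(\frac{CT}{\sqrt n}\Big)^{n}\ln\frac1\varepsilon.\tag{2.3}$$

*The upper bounds hold for all $r\le1$. The lower bounds hold even if $f$ is known to be the minimum of two convex functions.*

For $n\ge T^4$, (2.2) reads $Q=n^{\Theta(T^2)}\ln(1/\varepsilon)$. For fixed $n$ and $\varepsilon$, (2.3) gives $Q=\Theta(r^{-n})$ as $r\to0$. Theorem 2.1 follows from Theorems 3.1 and 4.1 below.

## 3 A rescaled Gaussian search

For a bounded set $S$ of positive measure, let $u_S$ and $\Sigma_S$ be the mean and covariance of the uniform distribution on $S$. A distribution is *isotropic* if it has mean $0$ and covariance $I$. A convex body is isotropic if its uniform distribution is.

**Algorithm 3.1** Rescaled Gaussian search

s0. Choose a variance factor $\sigma^2>0$ and a sample size $N$. Set $j=0$.

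s1. If $j\ge1$, choose $c_j$ with $\mu(E\cap H_{c_j})=2^{-j}\mu(E)$. Let $A_j=E\cap H_{c_j}$.

s2. Evaluate $f$ at $N$ independent samples from $\mathcal N(u_{A_j},\sigma^2\Sigma_{A_j})$. Stop if one of them lies in $H_{c_0}\setminus E$.

s3. Stop if $2^{-j}\le\varepsilon$. Otherwise set $j:=j+1$ and go to s1.

*Remark 3.1* By A1, the function $c\mapsto\mu(E\cap H_c)$ is continuous, so the levels $c_j$ exist. Step s1 uses only $f|_E$. The algorithm makes at most $CN\ln(1/\varepsilon)$ evaluations.

*Remark 3.2* The rescaling matters. Let $A$ be a unit cube and $B=A+2e_1$, so that $A\cup B$ fills two thirds of its hull. The distribution $\mathcal N(u_A,\sigma^2\Sigma_A)$ gives $B$ a mass of at most $\mathbb P(|G|\le\sqrt3/\sigma)^{n-1}$, where $G$ is standard normal. This is exponentially small for every fixed $\sigma$, including the plain moment fit $\sigma=1$.

We use the following known results. Here $\|\cdot\|_F$ is the Frobenius norm.

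- F1. [14, Theorem 1.2 and the proof of Theorem 1.1] If $X$ is isotropic and log-concave and $M$ is symmetric, then $\operatorname{Var}\langle MX,X\rangle\le8\|M\|_F^2$. Consequently $\|\mathbb E\langle X,\theta\rangle XX^{\top}\|_F^2\le8$ for every unit vector $\theta$.
- F2. [7] If $X$ is log-concave, $q$ is a polynomial of degree at most two and $s\ge2$, then $\|q(X)\|_s\le Cs^2\|q(X)\|_2$.
- F3. [11, 15] An isotropic convex body lies in the ball of radius $n+1$ about the origin. Isotropic log-concave densities on $\mathbb R$ and $\mathbb R^2$ are bounded by $C$.
- F4. [6] Marginals and convolutions of log-concave functions are log-concave. A probability measure with a log-concave density relative to $\mathcal N(0,\sigma^2I)$ has covariance at most $\sigma^2I$.
- F5. [9, Sect. 2] For an isotropic convex body $B$ there is a process $(\nu_s)_{s\ge0}$ of log-concave probability measures on $B$, starting at the uniform measure, whose means $Z_s$ and positive definite covariances $\Gamma_s$ satisfy
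$$dZ_s=\Gamma_s^{1/2}dw_s,\qquad d\Gamma_s=\sum_{i=1}^n\Gamma_s^{1/2}S_i\Gamma_s^{1/2}\,dw_{s,i}-\Gamma_s\,ds.$$
Here $w$ is a standard Brownian motion, $S_i=\int y_i\,yy^\top d\nu_s(x)$ and $y=\Gamma_s^{-1/2}(x-Z_s)$.

We first show that a narrow Gaussian fitted to a convex body gives it substantial mass, even after an exponential tilt.

**Lemma 3.1** *Let $B$ be an isotropic convex body, $p\ge1$ an integer and $\gamma_0=\mathcal N(0,I/(200p))$. Then*
$$\int_Be^{\langle\xi,x\rangle}d\gamma_0(x)\ge\exp(-ne^{-p/2})\qquad\text{for all }\xi\in\mathbb R^n.\tag{3.1}$$

*Proof* Use the process in F5. For a unit vector $\theta$, F1 gives
$$\sum_i|S_i\theta|^2=\Big\|\int\langle y,\theta\rangle\, yy^\top d\nu_s\Big\|_F^2\le8,$$
so $\sum_iS_i^2\preceq8I$. By Itô's formula, the drift of $\operatorname{tr}\Gamma_s^{-p}$ is
$$p\operatorname{tr}\Gamma_s^{-p}+\frac p2\sum_{i=1}^n\sum_{j=0}^p\operatorname{tr}\big(\Gamma_s^{-j}S_i\Gamma_s^{-(p-j)}S_i\big).$$
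In an eigenbasis of $\Gamma_s$, the weighted arithmetic–geometric mean inequality bounds each trace in the double sum by $\operatorname{tr}(\Gamma_s^{-p}S_i^2)$. So the drift is at most $(p+4p(p+1))\operatorname{tr}\Gamma_s^{-p}\le9p^2\operatorname{tr}\Gamma_s^{-p}$. Thus $e^{-9p^2s}\operatorname{tr}\Gamma_s^{-p}$ is a nonnegative local supermartingale, and
$$\mathbb E\operatorname{tr}\Gamma_s^{-p}\le ne^{9p^2s}.\tag{3.2}$$

Let $F$ be a convex Lipschitz function and $G$ a standard normal vector. Put
$$t=\frac1{50p},\qquad\alpha(s)=\frac{t-s}{2t},\qquad V(s)=\frac{(t-s)^2}{4t},\qquad\psi(s,x)=-\ln\mathbb E\,e^{-F(x+\sqrt{V(s)}\,G)}.$$
The function $\psi$ is smooth for $s<t$ and uniformly Lipschitz in $x$, and $\psi(s,\cdot)\to F$ uniformly as $s\to t$. Since $V'=-\alpha$, the heat equation gives
$$\partial_s\psi=\tfrac\alpha2\big(|\nabla\psi|^2-\operatorname{tr}\nabla^2\psi\big).$$
By F4, $\psi$ is convex in $x$. Differentiating the Gaussian kernel shows that $\nabla^2\psi$ equals $I/V$ minus $V^{-2}$ times a covariance matrix. Hence $0\preceq\nabla^2\psi\preceq I/V$.

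We have $(\alpha-\lambda)_+\le\alpha^{p+1}\lambda^{-p}$ for $\lambda>0$, and $\alpha/(2V)=1/(t-s)$. Therefore the drift of $\psi(s,Z_s)$ is
$$\frac12\operatorname{tr}\big((\Gamma_s-\alpha I)\nabla^2\psi\big)+\frac\alpha2|\nabla\psi|^2\ \ge\ -\frac{\operatorname{tr}(\alpha I-\Gamma_s)_+}{2V}\ \ge\ -\frac{\alpha^p}{t-s}\operatorname{tr}\Gamma_s^{-p}.$$
The stochastic integral is a martingale, because $\nabla\psi$ and $\Gamma_s$ are bounded. Integrating and using (3.2), we obtain
$$\psi(0,0)-\mathbb EF(Z_t)\le ne^{9p^2t}\int_0^t\frac{\alpha(s)^p}{t-s}\,ds=\frac{ne^{9p/50}}{p\,2^p}\le ne^{-p/2}.$$

Now take $F(x)=k\operatorname{dist}(x,B)-\langle\xi,x\rangle$. Since $Z_t\in B$ and $\mathbb EZ_t=0$, we have $\mathbb EF(Z_t)=0$. As $V(0)=1/(200p)$, letting $k\to\infty$ gives (3.1) by dominated convergence. ∎

The algorithm fits its Gaussian to a known set $A$, and must hit a different set $B$. For a matrix $M$ with positive eigenvalues $\lambda_i$, let
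$$\Phi(M)=\sum_i\varphi(\lambda_i),\qquad \varphi(\lambda)=\lambda-1-\ln\lambda.$$
We use the elementary inequalities
$$\tfrac12(1-\lambda)_+^2\le\varphi(\lambda)\le(\lambda-1)^2/\lambda,\qquad\lambda\le2\varphi(\lambda)+2.\tag{3.3}$$
The mismatch between $A$ and $B$ is measured by the affine invariant
$$\Delta(A,B)=\langle\Sigma_A^{-1}(u_B-u_A),u_B-u_A\rangle+\Phi(\Sigma_A^{-1}\Sigma_B).$$

**Lemma 3.2** *Let $A$ be a bounded set of positive measure, $B$ a convex body, $p\ge1$ an integer and $\gamma=\mathcal N(u_A,\Sigma_A/(200p))$. Then*
$$-\ln\gamma(B)\le2ne^{-p/2}+100p\,\Delta(A,B).\tag{3.4}$$

*Proof* We may assume that $B$ is isotropic. Put $\eta=ne^{-p/2}$ and $M=\Sigma_A^{-1}$, and write $\mathrm{KL}$ for relative entropy.

Since $0$ is interior to $B$, the integral in (3.1) tends to infinity with $|\xi|$, so it has a minimizer $\xi$. Let $\nu$ be the probability measure proportional to $1_Be^{\langle\xi,x\rangle}d\gamma_0$. The optimality of $\xi$ says that $\nu$ has mean zero, and then (3.1) gives $\mathrm{KL}(\nu\|\gamma_0)\le\eta$.

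By F4, the covariance of $\nu$ is $(I-U)/(200p)$ with $U\succeq0$. Gaussians maximize entropy for a given covariance, so
$$\tfrac12\Phi(I-U)\le\mathrm{KL}(\nu\|\gamma_0)\le\eta.$$
Because $\nu$ has mean zero, a direct computation gives
$$\int\ln\frac{d\gamma_0}{d\gamma}\,d\nu=100p\,\langle Mu_A,u_A\rangle+\frac12\Phi(M)+\frac12\operatorname{tr}\big((I-M)U\big).$$
By $U\succeq0$ and (3.3),
$$\operatorname{tr}\big((I-M)U\big)\le\tfrac12\|(I-M)_+\|_F^2+\tfrac12\|U\|_F^2\le\Phi(M)+\Phi(I-U)\le\Phi(M)+2\eta.$$
Hence $\mathrm{KL}(\nu\|\gamma)\le2\eta+100p\,\Delta(A,B)$. Since $\nu$ is supported on $B$, Jensen's inequality gives $-\ln\gamma(B)\le\mathrm{KL}(\nu\|\gamma)$. ∎

The robust constant enters through the next lemma.

**Lemma 3.3** *Let $A$ and $B$ be measurable subsets of a convex body $K$, with $\mu(A)\ge a\mu(K)$, $\mu(B)\ge b\mu(K)$ and $0<b\le a\le1/3$. Put $\Lambda=\ln(1/b)$ and $\ell=\min\{\Lambda,n\}$. Then*
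$$\Delta(A,B)\le C\big(\ell^2/a^2+\Lambda^5\big).$$

*Proof* We may assume that $K$ is isotropic. Let $X$ be uniform on $K$. Hölder's inequality and F2 with $s=2\Lambda$ give
$$\big|\mathbb E[q(X)\mid X\in B]\big|\le C\Lambda^2\|q(X)\|_2$$
for every quadratic $q$. Apply this to $\langle x,\theta\rangle^2$ with $|\theta|=1$, and to $\langle Mx,x\rangle-\operatorname{tr}M$ with $M$ symmetric. By F1 and the radius bound in F3,
$$|u_B|^2\le C\ell^2,\qquad\Sigma_B\preceq C\ell^2I,\qquad\|\Sigma_B-I\|_F\le C\Lambda^2.\tag{3.5}$$
The same bounds hold for $A$, even with $\ln(1/a)$ in place of $\Lambda$.

Let $\alpha_1\le\alpha_2\le\dots\le\alpha_n$ be the eigenvalues of $\Sigma_A$. By F3 and F4, the marginals of the uniform distribution on $A$ in dimensions one and two have densities at most $C/a$. A density on $\mathbb R^k$ bounded by $D$ has entropy at least $-\ln D$, so its covariance has determinant at least $(2\pi e)^{-k}D^{-2}$. Therefore
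$$\alpha_1\ge\kappa a^2,\qquad\alpha_2\ge\sqrt{\alpha_1\alpha_2}\ge\kappa a.$$
By (3.5) for $A$, at most $C\ln^4(1/a)$ eigenvalues are below $1/2$. Thus
$$\sum_{\alpha_i<1/2}\frac1{\alpha_i}\le\frac C{a^2}+\frac{C\ln^4(1/a)}a\le\frac C{a^2}.\tag{3.6}$$

The first term of $\Delta$ is at most $|u_B-u_A|^2/\alpha_1\le C\ell^2/a^2$. The second is
$$\Phi(\Sigma_A^{-1}\Sigma_B)=\operatorname{tr}\big((\Sigma_A^{-1}-I)(\Sigma_B-I)\big)+\Phi(\Sigma_A^{-1})+\Phi(\Sigma_B),$$
and we bound its three parts in turn.

Write $\Sigma_A^{-1}-I=P+P'$, where $P$ is the part belonging to the eigenvalues $\alpha_i<1/2$. Then $P\succeq0$, $\operatorname{tr}P\le C/a^2$ and $\|P'\|_F\le2\|\Sigma_A-I\|_F$. By (3.5), the trace is at most $C\ell^2/a^2+C\Lambda^4$.

Next, (3.3) and (3.6) give $\Phi(\Sigma_A^{-1})\le C/a^2+2\|\Sigma_A-I\|_F^2\le C/a^2+C\Lambda^4$.

Finally, $\Sigma_B$ has at most $C\Lambda^4$ eigenvalues below $1/2$. Each is at least $\kappa b^2$, by the argument used for $\alpha_1$, and so contributes at most $C\Lambda$ to $\Phi(\Sigma_B)$. The other eigenvalues contribute at most $2\|\Sigma_B-I\|_F^2$ in total. Hence $\Phi(\Sigma_B)\le C\Lambda^5$. ∎

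**Theorem 3.1** *With suitable $\sigma$ and $N$, Algorithm 3.1 escapes with probability at least $1/2$ on every two-well instance, within the upper bounds in (2.2) and (2.3). On instances with $m$ hidden wells it does so within*
$$(2n)^{C\left(r^{-2}\ln^2(3m/r)+\ln^5(3m/r)\right)}\ln(1/\varepsilon)\tag{3.7}$$
*evaluations.*

*Proof* Let $U_j=H_{c_j}\setminus E$. It contains $H_{c_E}$, so $\mu(U_j)\ge\varepsilon\mu(E)$. Hence, among the levels of the algorithm, there is a first $j$ with $\mu(U_j)\ge\mu(A_j)$.

For this $j$ we also have $\mu(U_j)\le2\mu(A_j)$. This follows from A2 if $j=0$, and otherwise from $\mu(U_j)\le\mu(U_{j-1})<\mu(A_{j-1})$. Let $A=A_j$ and $K=\operatorname{clco}H_{c_j}$, and let $B$ be the largest of the convex sets that form $U_j$. Then
$$\mu(A)\ge\frac r3\,\mu(K),\qquad\mu(B)\ge\frac{\mu(A)}m.$$
Let $\gamma$ be the sampling distribution at this level. Any $N\ge1/\gamma(B)$ gives success probability at least $1-1/e$, so it remains to bound $\gamma(B)$ from below. The boundary of $B$ is a null set, so we may treat $B$ as closed.

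For $m$ hidden wells, take $p=\lceil2\ln(2n)\rceil$ and $\sigma^2=1/(200p)$. Lemmas 3.2 and 3.3, with $a=r/3$ and $b=r/(3m)$, give (3.7).

For two wells, take $a=b=r/3$. Since $\ln^5(3/r)\le C/r^2\le CT^2$, Lemma 3.3 gives $\Delta(A,B)\le CT^2$.

If $T\le\sqrt n$, take $p=\lceil2\ln(2n/T^2)\rceil$ and $\sigma^2=1/(200p)$. By (3.4),
$$-\ln\gamma(B)\le T^2+CpT^2\le CT^2\ln(2n/T^2).$$
This proves the upper bound in (2.2).

If $T\ge\sqrt n$, take $\sigma^2=T^2/n$. By (3.3), the average of $\langle\Sigma_A^{-1}(x-u_A),x-u_A\rangle$ over $B$ is at most $2\Delta(A,B)+2n\le CT^2$. Jensen's inequality gives
$$\gamma(B)\ge\frac{\mu(B)}{(2\pi T^2/n)^{n/2}\sqrt{\det\Sigma_A}}\;e^{-Cn}.$$
Here $A$ is convex, so $\mu(A)\ge\kappa^n\sqrt{\det\Sigma_A}$. This is the slicing theorem [13], and it also follows from (3.1) with $p=1$ and $\xi=0$. Since $\mu(B)\ge\mu(A)$, we get $\gamma(B)\ge(\kappa\sqrt n/T)^n$. This proves the upper bound in (2.3). ∎

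*Remark 3.3* The bound (3.7) needs no convexity in the explored region. For fixed $r$ and $\varepsilon$, it is polynomial in $n$ when $m$ is bounded, and quasi-polynomial when $m$ is polynomial in $n$.

## 4 Test functions and lower bounds

In this section $r\le1/300$. We improve Example 2.2 in two ways. First, we round the cube, so that shifting $k$ coordinates enlarges the hull by a factor of order $\sqrt k$ in place of $k$. Second, we put the hidden well at the tip of a long cone, which gains the logarithm in $T$.

Write points as $(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $P_v$ be the orthogonal projection onto $v^\perp$, and let $\mu_k$ be $k$-dimensional volume, with $\mu_0$ of a point equal to one. For a convex body $S$ with $0$ in its interior, let $\|x\|_S=\inf\{t>0:x\in tS\}$.

Fix a convex body $L\subset\mathbb R^{n-1}$ with $0$ in its interior. We call a nonzero vector $v\in\mathbb R^{n-1}$ *admissible* if
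$$|v|\,\mu_{n-2}(P_vL)\le\mu_{n-1}(L).$$
Put $h_0=n/(10r)$ and $\rho=(10r)^{1/n}$. For admissible $v$, $h\in[h_0/2,h_0]$ and $0<\delta<1$, define
$$A=[\delta-1,\delta]\times L,\qquad B_{v,h}=\big\{(s,y):(1-\rho)h\le s\le h,\ \ y\in sv+(1-s/h)L\big\}.$$
The set $B_{v,h}$ is the tip of the cone with base $\{0\}\times L$ and apex $w=h(1,v)$. Its volume is
$$\mu(B_{v,h})=\frac{h\rho^n}n\,\mu_{n-1}(L)=\frac h{h_0}\,\mu(A).\tag{4.1}$$
We have $1-e^{-x}\ge\frac12\min\{x,1\}$ for $x\ge0$, and $\ln(1/(10r))\ge\frac12\ln(3/r)$. So every $(s,y)\in B_{v,h}$ satisfies
$$1\le T/80\le s\le h_0.\tag{4.2}$$

**Lemma 4.1** *Let $\delta<\lambda\le1$ and $\lambda^n\ge4\varepsilon$. There is a two-well instance with $c_0=1$, $E=\operatorname{int}A$ and $W\subset\lambda B_{v,h}$, whose function $f$ is the minimum of two convex functions and equals $\|\cdot\|_A$ outside $\lambda B_{v,h}$.*

*Proof* Let $K=\operatorname{clco}(A\cup\{w\})$, which contains $B_{v,h}$. We first bound its volume. A point of $K$ that projects to $\zeta\in P_wA$ has the form $tw+x$, where $x\in(1-t)A\subset A$ and $P_wx=\zeta$. Hence $t\le1-\|\zeta\|_{P_wA}$. So the chord of $K$ over $\zeta$ is longer than the chord of $A$ by at most $(1-\|\zeta\|_{P_wA})|w|$.

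The average of $1-\|\zeta\|_{P_wA}$ over $P_wA$ is $1/n$. Cauchy's projection formula for the cylinder $A$ gives
$$|w|\,\mu_{n-1}(P_wA)=h\big(\mu_{n-1}(L)+|v|\,\mu_{n-2}(P_vL)\big)\le2h\,\mu(A).$$
Therefore
$$\mu(K)\le\Big(1+\frac{2h}n\Big)\mu(A)\le\frac{\mu(A)}{4r}.\tag{4.3}$$

Let $B=\lambda B_{v,h}$. It is disjoint from $A$, by (4.2) and $\delta<\lambda$. Choose $z\in\operatorname{int}B$, and let $D>1$ be an upper bound for $\|x\|_A$ and $\|x-z\|_A$ on $B$. Define
$$f=\min\{f_1,f_2\},\qquad f_1(x)=\|x\|_A,\qquad f_2(x)=D+2nD\big(\|x-z\|_{B-z}-1\big).$$
A point outside $B$ can be written as $x=x'+(t-1)(x'-z)$ with $x'\in\partial B$ and $t=\|x-z\|_{B-z}>1$. Then $f_1(x)\le D+(t-1)D\le f_2(x)$. So $f=f_1$ outside $B$.

The set $H_1$ has the two components $E=\operatorname{int}A$ and $W=\{f_2<1\}\subset B$, and both have convex level sets. By (4.1), $\mu(W)\le\mu(E)$, so A2 holds.

We have $c_E=0$, and $H_0$ is a copy of $\operatorname{int}B$ scaled by $1-1/(2n)$. Thus
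$$\mu(H_0)\ge\tfrac12\mu(B)\ge\tfrac14\lambda^n\mu(A),\tag{4.4}$$
which gives A3.

Each set $\{f=c\}$ lies in the union of the boundaries of two convex sets, so it is null. It remains to check the robust constant at every level.

- If $c\le0$, then $H_c$ is convex or empty.
- If $0<c\le\lambda$, then $H_0\subset H_c\subset\lambda K$, so $R(f,c)\ge r$ by (4.3) and (4.4).
- If $c\ge\lambda$, then $\operatorname{int}(cA)\subset H_c\subset cK$, so $R(f,c)\ge4r$ by (4.3).

This proves A1. ∎

**Lemma 4.2** *Suppose that an admissible $v$ and $h\in[h_0/2,h_0]$ can be chosen at random so that $\mathbb P(x\in B_{v,h})\le q$ for every $x$. Then, already for minima of two convex functions,*
$$Q(n,r,\varepsilon)\ge\frac1{2q}\max\Big\{1,\frac{\ln(1/\varepsilon)}{2n\ln(2h_0)}\Big\}.$$

*Proof* Let
$$J=1+\Big\lfloor\frac{\ln(1/(4\varepsilon))}{n\ln(2h_0)}\Big\rfloor,\qquad\lambda_j=(2h_0)^{-j}\quad(0\le j<J),\qquad\delta=\lambda_{J-1}/2.$$
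Since $n\ln(2h_0)\ge\ln4$, the number $J$ is at least the maximum in the statement.

Choose $j$ uniformly and independently of $(v,h)$, and take the instance of Lemma 4.1 with $\lambda=\lambda_j$. All these instances have the same $c_0$, $E$ and $f|_E$. By (4.2), the first coordinate on $\lambda_jB_{v,h}$ lies in $[\lambda_j,\lambda_jh_0]$, and these intervals are disjoint. So any fixed point lies in $\lambda_jB_{v,h}$ with probability at most $q/J$.

Fix the random choices of a method. Let $x_1,\dots,x_N$ be the points that it evaluates when all answers come from $\|\cdot\|_A$. If none of them lies in $\lambda_jB_{v,h}$, the method evaluates the same points on $f$ and does not escape. Its average success probability is therefore at most $Nq/J$. Success probability $1/2$ on every instance requires $N\ge J/(2q)$. ∎

The same argument applies to methods that also receive derivatives, since $f=\|\cdot\|_A$ near every point outside $\lambda_jB_{v,h}$.

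The rounded cube is supplied by the following version of the argument in [1, 12].

**Lemma 4.3** *For $1\le k\le d$ there is a convex body $L\subset(-\frac12,\frac12)^d$, with $0$ in its interior, such that $\mu_{d-1}(P_vL)\le\pi\mu_d(L)$ whenever $v$ is the indicator vector of a set of $k$ coordinates.*

*Proof* Let $g(y)=\prod_i2\cos^2(\pi y_i)$ on the cube, and $g=0$ elsewhere. This is a log-concave probability density of class $C^1$. Under $g$, the variables $\partial_i\ln g=-2\pi\tan(\pi y_i)$ are independent, with mean zero and variance $4\pi^2$. By the Cauchy–Schwarz inequality, $\int|\partial_\theta g|\le2\pi$ for every unit vector $\theta$.

Let $L_t=\{g\ge t\}$ for $0<t<2^d$. On each line, the total variation of $g$ is twice its maximum. For $\theta=v/|v|$ this gives
$$\int_0^{2^d}\mu_{d-1}(P_vL_t)\,dt=\frac12\int|\partial_\theta g|\le\pi=\pi\int_0^{2^d}\mu_d(L_t)\,dt.$$
So some $L_t$ satisfies the required inequality for one such $v$. It then does so for all of them, because $L_t$ is invariant under permutations of the coordinates. ∎

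**Theorem 4.1** *For $r\le1/300$, the lower bounds in (2.2) and (2.3) hold, even for minima of two convex functions.*

*Proof* (a) Suppose $T\le\sqrt n$. Then $T=\ln(3/r)/r>2000$. Put $k=\lfloor(T/260)^2\rfloor$, so that $8\le k\le n/260^2$ and $k\ge\kappa T^2$.

Take $L$ from Lemma 4.3 with $d=n-1$, and let $h=h_0$. For each set $I$ of $k$ coordinates, the vector $v_I=1_I/(\pi\sqrt k)$ is admissible.

The sets $B_{v_I,h}$ are pairwise disjoint. Indeed, suppose that $(s,y)$ lies in those belonging to $I$ and $I'$, and let $i\in I\setminus I'$. Then
$$\Big|y_i-\frac s{\pi\sqrt k}\Big|<\frac12\qquad\text{and}\qquad|y_i|<\frac12.$$
Hence $s<\pi\sqrt k<T/80$, contrary to (4.2).

Choosing $I$ uniformly, we may therefore apply Lemma 4.2 with
$$\frac1q=\binom{n-1}k\ge\Big(\frac n{2k}\Big)^k.$$
The last expression increases with $k$ for $k\le n/(2e)$. Since $k\ge8$ and $n\ge T^2$, it is at least $(n/16)^8\ge16n^4$. Also $2h_0\le n^{3/2}$, so $\ln(2h_0)\le n$. Hence
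$$Q\ge\frac{\ln(1/\varepsilon)}{4n^2q}\ge q^{-1/2}\ln\frac1\varepsilon\ge\Big(\frac{2n}{T^2}\Big)^{k/2}\ln\frac1\varepsilon.$$

(b) Let $L$ be the Euclidean ball of radius $\sqrt n$ in $\mathbb R^{n-1}$. The volumes $\omega_k$ of the unit balls satisfy $\omega_{n-2}\le\sqrt n\,\omega_{n-1}$, so every $v$ with $0<|v|\le1$ is admissible. Choose $v$ uniformly in the unit ball and, independently, $h$ uniformly in $[h_0/2,h_0]$.

If $(s,y)\in B_{v,h}$, then by (4.2)
$$0\le h-s\le\rho h_0\qquad\text{and}\qquad|v-y/s|\le80\rho\sqrt n/T.$$
Using $\rho^n=10r\le10n/T$, we may take
$$q=2\rho\Big(\frac{80\rho\sqrt n}T\Big)^{n-1}\le\frac{\sqrt n}4\Big(\frac{80\sqrt n}T\Big)^n.$$
Lemma 4.2 gives $Q\ge1/(2q)\ge\big(T/(160\sqrt n)\big)^n$. ∎

## 5 Conclusions

For two-well instances with a fixed global robust constant $r\le1/300$, the cost of escaping from the explored well is polynomial in the dimension, with optimal degree of order $r^{-2}\ln^2(1/r)$. Gaussian sampling attains this degree once its covariance is shrunk by a factor of order $\ln n$.

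The lower bounds apply to any method meant for all functions with a given global robust constant, so they limit every quantitative version of the convergence theory in [19]. Since $Q$ is nonincreasing in $r$, they rule out polynomial cost along any sequence $r\to0$. They also show that the empirical law $r^{-0.45}$ is not a worst-case law in any fixed dimension $n\ge2$.

The upper bounds are narrower in scope. They assume that there is no plateau, that the explored region is known and holds half of the initial level set, and that the unexplored part of each level set is a union of few convex sets. We do not prove them for arbitrary functions with global robust constant $r$, and we do not claim that the dependence on $m$ in (3.7) is sharp.
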